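# A Nearly Tight Lower Bound for Dual Ascent on Lagrangean Decompositions of the Assignment Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual ascent on a Lagrangean decomposition can stop short of the dual optimum, and a common remedy is to add or enlarge factors. We determine, up to logarithms, how much this can achieve for $n\times n$ linear assignment in the framework of Swoboda, Kuske and Savchynskyy. We consider decompositions of polynomial size that are fixed before the scores are known and hold the scores in node factors. The other factors may be tables, dynamic programs, or arbitrary constraints on $d$ variables coupled through single variables. Every such decomposition has a 0/1 instance on which no sequence of admissible messages improves the initial bound, although that bound exceeds the optimum by a factor $\Omega(n/(d\log^5 n))$. This holds even if the relaxation is exact. Grouping the nodes into blocks of $d$ guarantees the factor $\lceil n/d\rceil$ at every fixed point. Earlier monotone circuit bounds imply a factor of about $\sqrt n/d$.

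## 1. Introduction

Many solvers for labeling, matching and clustering split a problem into factors and improve a dual bound by passing messages between them. Swoboda, Kuske and Savchynskyy [1] gave a general algorithm of this kind. They proved that it is monotone and that it cannot improve a marginally consistent dual point, which need not be optimal.

Their framework leaves the decomposition to the designer. A bad fixed point of one decomposition therefore says little about the framework, since another choice of auxiliary variables and factors might remove it. We ask what the *best* decomposition can guarantee.

We answer this for the simplest case of their graph matching application, linear assignment. The relaxation used in [1] is exact here, so any remaining gap is due to the algorithm. Up to logarithms, nothing of polynomial size and order $d$ has a better worst case than solving blocks of $d$ nodes independently.

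**Related Work.** Suboptimal fixed points of particular message passing schemes are classical [2, 3]. Their relation to constraint propagation is developed in [3, 4, 5]. Richer decompositions use clusters [6, 7] or binary decision diagrams [8]. Some graph matching solvers treat the entire assignment problem as one subproblem [9, 10].

The closest earlier result is that of Bessiere et al. [11]. They simulated propagation by monotone circuits and concluded from Razborov's bound [12] that no polynomial-size CNF decomposition fully propagates AllDifferent. Our reduction adapts their simulation. The circuit bound was improved by Cavalar et al. [13] and by Rao [14]. Rao proved that separating graphs with a perfect matching from graphs with no matching of size $q$ takes $2^{\Omega(q/\sqrt n)}$ gates.

Combined with the simulation, Rao's theorem gives a ratio $\Omega(\sqrt n/(d\log n))$ for polynomial size, once factors of order $d$ are expanded into tables. This is empty for $d\ge\sqrt n$. We replace $\sqrt n$ by the optimal $n$, up to logarithms. This requires very unbalanced vertex covers, and it requires handling large factors without expanding them. For bounded order and balanced covers, Rao's dependence on size is better than ours.

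**Contribution.** For decompositions chosen independently of the costs, we prove the following.

(i) Let the cost be $0$ in $a$ rows and $b$ columns and $1$ elsewhere. For polynomial size and order $d$, dual ascent started at zero stays at the bound $0$ on most such instances once $ab\ge Cnd\log^5n$, for a suitable constant $C$ (Section 4). For $a,b\le n/10$, this threshold is tight up to the logarithms (Section 5).

(ii) With scores held in node factors, the best worst-case ratio at fixed points of such decompositions lies between $\Omega(n/(d\log^5 n))$ and $\lceil n/d\rceil$ (Section 5).

(iii) No tightening of polynomial size and bounded order removes the suboptimal fixed points for conditional random fields (CRFs) or multicut, even on instances whose basic relaxation is tight (Section 6).

The lower bounds also cover superpolynomial sizes. Proofs are collected in Section 7.

**Notation.** Logarithms are binary, $n\ge2$, and $[n]=\{1,\dots,n\}$. The elements of $E=[n]\times[n]$ are *edges* $(u,s)$ between a *node* $u$ and a *label* $s$. The set of perfect matchings in $E$ is $\Pi$. For a set $P$ of nodes and a set $Q$ of labels,
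$$G_{PQ}=\{(u,s): u\in P\text{ or }s\in Q\}.$$
The cost $c^{PQ}$ is $0$ on $G_{PQ}$ and $1$ elsewhere. Its optimal assignment costs $\max(0,n-|P|-|Q|)$.

## 2. Decompositions of the Assignment Problem

An integer-relaxed pairwise-separable linear program (IRPS-LP) [1] has *factors* $i$, each with a set $X_i$ of binary vectors, its *configurations*, and a cost vector $\theta_i$. Some pairs $ij$ are joined by a *coupling* $A_{ij}x_i=A_{ji}x_j$. The matrices are binary, and so is $A_{ij}x_i$ for every $x_i\in X_i$. An *integer solution* selects one configuration per factor and satisfies all couplings. The relaxation replaces each $X_i$ by its convex hull.

**Definition 1 (Decomposition).** A *decomposition* of the assignment problem consists of the factors and couplings of an IRPS-LP and a linear form $z_e$ for each $e\in E$. Each $z_e$ belongs to one factor and takes values in $\{0,1\}$ on it. Every $M\in\Pi$ must have an integer solution $x^M$ on which $z_e=\mathbf 1[e\in M]$ for all $e$. Costs $c$ enter through the objective $\sum_e c_ez_e$.

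The decomposition is *node based* if, for each $u$, the forms $z_{(u,1)},\dots,z_{(u,n)}$ are the coordinates of a factor consisting of the $n$ unit vectors.

We want a measure of size that does not charge a factor for the number of its configurations. The *ports* of factor $i$ are the rows of its matrices $A_{ij}$ and the forms $z_e$ that belong to it. Corresponding rows of $A_{ij}$ and $A_{ji}$ are *twins*. A *literal* is a pair $(\sigma,\beta)$ of a port and a value $\beta\in\{0,1\}$.

Write $\operatorname{lit}(x)$ for the set of literals $(\sigma,\sigma(x))$ of $x\in X_i$. The *test* of factor $i$ is the monotone Boolean function of a set $Y$ of literals given by
$$\chi_i(Y)=1\iff \operatorname{lit}(x)\subseteq Y\text{ for some }x\in X_i .$$

A *$d$-gate* is an OR of arbitrarily many ANDs, each with at most $d$ arguments. Gates with short minterms were studied by Jukna [15].

**Definition 2 (Size and Order).** Let $d\ge2$. A decomposition has *size $N$* and *order $d$* if every test is computed by a circuit of $d$-gates, with at least one gate, and there are at most $N$ gates and ports in total.

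In particular, $N\ge n^2\ge4$.

**Example 1 (Tables and Dynamic Programs).** A *table* with $m$ configurations and $\kappa$ ports needs at most $m\kappa+1$ gates of order 2. A binary decision diagram over the ports also gives a circuit of order 2, with one gate per vertex. More generally, any dynamic program that evaluates the test using AND and OR is such a circuit.

**Example 2 (Higher-Order Factors).** Let $X_i$ be *any* relation on $d$ variables, each with at most $m$ values encoded by unit vectors. Suppose that each of its $\kappa$ ports reads a single variable. For each variable and value, compute the AND of the literals that this value determines. One further $d$-gate, with one AND per configuration, computes the test. This takes at most $m(\kappa+d)+1$ gates, however hard it is to optimize over $X_i$.

**Example 3 (Label Factors).** Without pairwise terms, the graph matching decomposition of [1] has one factor per node, which chooses a label, and one per label, which chooses at most one node. It is node based, with order 2 and size $O(n^3)$. Its relaxation is the Birkhoff polytope. It stays exact when further valid factors are added.

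## 3. Dual Problem and Fixed Points

Multipliers $\phi_{ij}=-\phi_{ji}$ define reparametrized costs and a lower bound:
$$\theta_i^\phi=\theta_i+\sum_jA_{ij}^\top\phi_{ij},\qquad D(\phi)=\sum_i\min_{x\in X_i}\langle\theta^\phi_i,x\rangle .$$

Consider a change $\Delta$ of the multipliers on the couplings of one factor $i$. Write $\Delta_\sigma$ for its entry at the port $\sigma$ of $i$. Following [1], $\Delta$ is an *admissible message* at $\phi$ if some $x^*\in X_i$ minimizes both $\theta_i^\phi$ and $\theta_i^{\phi+\Delta}$, and
$$\Delta_\sigma\ge0\ \text{ if }\sigma(x^*)=1,\qquad \Delta_\sigma\le0\ \text{ if }\sigma(x^*)=0. \tag{1}$$

An *admissible step* adds to $\phi$ a convex combination of messages admissible at $\phi$, the zero message included. The algorithm of [1] performs such steps for every choice of its schedule, partitions and weights.

**Definition 3 (Port Consistency).** A family $S$ of nonempty sets $S_i\subseteq X_i$ *agrees on ports* if $\sigma(S_i)=\sigma'(S_j)$ for all twins $\sigma,\sigma'$ of all couplings $ij$. The point $\phi$ is *port consistent* if there is such a family in which every $S_i$ consists of minimizers of $\theta_i^\phi$.

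*Marginal consistency* [1] imposes the stronger condition $A_{ij}(S_i)=A_{ji}(S_j)$. The next two propositions adapt standard propagation arguments [2–5]. The first justifies calling port consistent points *fixed points*.

**Proposition 1.** *The point $\phi$ is port consistent if and only if no finite sequence of admissible steps from $\phi$ increases $D$.*

A *forest step* is any change of multipliers that does not decrease $D$ and affects only a set of couplings forming a forest.

**Proposition 2.** *If $\phi$ is marginally consistent, no sequence of admissible steps and forest steps from $\phi$ increases $D$.*

## 4. Lower Bound

Throughout, put
$$L=40000\,\log^3N\,\log^2n .$$

**Theorem 1.** *Fix a decomposition of size $N$ and order $d$. Let $a,b\in[n]$ satisfy*
$$ab\ge ndL. \tag{2}$$
*For at least a fraction $1-1/N$ of the pairs $(P,Q)$ with $|P|=a$ and $|Q|=b$, there is a family $S$ that agrees on ports and on which every $z_e$ with $e\notin G_{PQ}$ vanishes.*

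*For the corresponding costs $c^{PQ}$, every sequence of admissible steps from $\phi=0$ keeps the bound at $0$. The optimum is at least $n-a-b$.*

If $dL=o(n)$, we may take $a=b=o(n)$. The bound then stays at $0$ while the optimum is $n-o(n)$, almost the largest value possible for 0/1 costs.

The theorem covers cutting plane schemes that draw factors from a fixed pool: apply it to the whole pool. It also covers a start in which each cost is split nonnegatively between its node factor and its label factor, since that split is achieved by admissible messages.

For tables, the obstruction extends beyond admissible messages.

**Corollary 1.** *Suppose a decomposition has at most $N_0$ configurations and ports in total. Then Theorem 1 holds with $d=2$, $N=N_0^4$, and a family satisfying $A_{ij}(S_i)=A_{ji}(S_j)$ on every coupling. Forest steps therefore cannot raise the bound either.*

### 4.1 Rule Systems and Spread Matchings

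We derive Theorem 1 from a combinatorial statement. A *rule system of order $d$* is a finite set of *atoms*, each with a list of *rules*. A rule is a set of at most $d$ atoms and edges. Cyclic dependencies are allowed, and the number of rules is unrestricted.

For $G\subseteq E$, a set $Y$ of atoms is *$G$-supported* if each of its atoms has a rule contained in $Y\cup G$. Unions of $G$-supported sets are $G$-supported. Hence there is a largest one, $Y(G)$, and it grows with $G$.

**Lemma 1.** *Let $N\ge4$, and let $a,b\in[n]$ satisfy (2). In a rule system of order $d$ with at most $N^2$ atoms,*
$$\bigcap_{M\in\Pi}Y(M)\subseteq Y(G_{PQ})$$
*for at least a fraction $1-1/N$ of the pairs $(P,Q)$ with $|P|=a$ and $|Q|=b$.*

A circuit of $d$-gates is an acyclic rule system. Taking $a=b=\lfloor n/3\rfloor$ shows that deciding bipartite perfect matching needs $2^{n^{\varepsilon/3-o(1)}}$ such gates even for $d=n^{1-\varepsilon}$, for any fixed $0<\varepsilon<1$.

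The proof follows the approximation method [12], using spread families as in [16]. A random edge set $T$ is *$R$-spread* if $\Pr[F\subseteq T]\le R^{-|F|}$ for all $F\subseteq E$. The next lemma has the role that the matching sunflower lemma has in [13] and the spread matching lemma has in [14].

**Lemma 2 (Covering).** *Let $T$ be an $R$-spread random matching with at most $\ell$ edges. Put each node in $P$ with probability $p>0$ and each label in $Q$ with probability $q>0$, all independently. With probability at least $1-\ell/(pqR)$, the graph $G_{PQ}$ contains a matching from the support of $T$.*

The estimate depends only on the product $pq$, which permits unbalanced covers. It is linear in $\ell$, which yields the optimal dependence on $d$. Its proof is a second moment calculation with a signed weight. The expansion over submatchings is in the spirit of the Fourier analysis of hidden matching [17].

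## 5. Approximation Ratio and Tightness

Let $w\in\mathbb R_{\ge0}^E$ be nonzero scores, and let $\mathrm{OPT}(w)$ be the largest score of an assignment. With costs $-w$, the value $-D(\phi)$ is an upper bound on $\mathrm{OPT}(w)$. The *ratio* of a decomposition is the supremum of $-D(\phi)/\mathrm{OPT}(w)$ over all such $w$ and all port consistent $\phi$.

**Theorem 2.**

*(i) Every node-based decomposition of size $N$ and order $d$ has ratio at least $n/(5dL)$. This is witnessed by 0/1 scores and the initial point $\phi=0$.*

*(ii) For $2\le d\le n$, there is a node-based decomposition of size $O(n^3)$ and order $d$ with ratio at most $\lceil n/d\rceil$.*

Among node-based decompositions of polynomial size, a constant ratio thus requires order $\Omega(n/\log^5 n)$. This gives a worst-case justification for placing a complete assignment solver inside the method, as in [9, 10].

The product condition (2) is also nearly tight, for balanced and unbalanced covers alike.

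**Theorem 3.** *Let $2\le d\le n$, and let the integers $1\le a,b\le n/10$ satisfy $100ab\le nd$. There is an explicit node-based decomposition of size $n^{O(1)}$ and order $d$ with the following property. For every $(P,Q)$ with $|P|=a$ and $|Q|=b$, some sequence of admissible steps from $\phi=0$ reaches a positive bound for $c^{PQ}$.*

## 6. Conditional Random Fields and Multicut

The other two applications in [1] inherit the obstruction. A *tightening* of an IRPS-LP adds couplings and zero-cost factors so that every integer solution extends. Its size and order are measured as in Definition 2, with the original factors included.

The *local polytope decomposition* of a pairwise CRF has a table for each variable and each interacting pair, coupled by marginalization. The *edge–triangle decomposition* of multicut on a complete graph has a factor $\{0,1\}$ for each edge. These are coupled to a factor $\{000,011,101,110,111\}$ for each triangle.

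Both corollaries concern sequences of tightenings, indexed by $n$ and chosen before the costs, with
$$d\log^3N=o(n/\log^2n). \tag{3}$$

**Corollary 2.** *Consider CRFs on $K_{n,n}$ with $n$ labels. For every tightening of the local polytope decomposition satisfying (3), there are 0/1 costs for which $\phi=0$ is port consistent and $D(0)=0$. For these costs, the local polytope relaxation is tight and has value $n-o(n)$.*

**Corollary 3.** *Consider multicut on the complete graph with $3n^2$ vertices. For every tightening of the edge–triangle decomposition satisfying (3), there are integer costs and a port consistent $\phi$ with $D(\phi)=-n+o(n)$. For these costs, the edge–triangle relaxation and the optimum both have value $0$.*

**Scope.** Corollary 3 asserts that a bad fixed point exists, and we do not show that it is reached from zero. In Theorem 2(i), a different initial placement of the scores may avoid the bad point. Our instances contain many ties, and we make no claim about randomly perturbed costs. Subgradient and smoothing methods fall outside the steps considered here. The constants are not optimized, and the results are asymptotic.

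## 7. Supplementary Material

### Proof of Proposition 1

Let $S$ witness port consistency. Let $\Delta$ be an admissible message from factor $i$, with minimizer $x^*$. By (1),
$$\Delta_\sigma\beta\le\Delta_\sigma\sigma(x^*)\quad\text{for all }\sigma\text{ and }\beta\in\{0,1\}. \tag{4}$$
Any $x\in S_i$ ties with $x^*$ before the update and is no cheaper afterwards. Hence $\sum_\sigma\Delta_\sigma\sigma(x)\ge\sum_\sigma\Delta_\sigma\sigma(x^*)$. By (4), equality holds term by term. So $x$ remains a minimizer, and $\sigma(x)=\sigma(x^*)$ whenever $\Delta_\sigma\ne0$.

Let $j$ be a neighbor of $i$ and $y\in S_j$. Agreement gives $\sigma'(y)=\sigma(x^*)$ for all twins of the coupling $ij$ with $\Delta_\sigma\neq0$. By (4), $y$ minimizes the cost change $-\sum_\sigma\Delta_\sigma\sigma'(y)$ at $j$, so it too remains a minimizer. The changes of the minima cancel, and $D$ is unchanged.

The dual points at which every $S_i$ consists of minimizers form a convex set on which $D$ is affine. Every admissible step therefore preserves both the witness $S$ and the value of $D$.

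Conversely, let $X_i^*$ be the full sets of minimizers. If they do not agree on ports, there are twins $\sigma$ at $i$ and $\sigma'$ at $j$, and a value $\beta$, with
$$\sigma(X_i^*)=\{1-\beta\},\qquad\beta\in\sigma'(X_j^*).$$
Send the message whose only nonzero entry is $\Delta_\sigma=\varepsilon(1-2\beta)$. Up to two constants that cancel, it subtracts $\varepsilon\mathbf 1[\sigma=\beta]$ at $i$ and adds $\varepsilon\mathbf 1[\sigma'=\beta]$ at $j$. For small $\varepsilon>0$ it is admissible, preserves $X_i^*$, and creates no new minimizers.

If $\sigma'=\beta$ throughout $X_j^*$, then $D$ increases. Otherwise $X_j^*$ strictly shrinks. After finitely many repetitions, either $D$ has increased or we have nonempty subsets of the original minimizers that agree on ports. ∎

### Proof of Proposition 2

Let $S$ witness marginal consistency. The preceding proof shows that admissible steps preserve $S$ and $D$.

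Consider a forest step from $\phi$ to $\phi'$, and fix any $i$ and $x_i\in S_i$. Root the tree containing $i$ at $i$, and root the other trees arbitrarily. Moving away from the roots, marginal consistency lets us choose all other $x_j\in S_j$ so that the couplings of the forest hold. Then
$$D(\phi')\le\sum_j\langle\theta_j^{\phi'},x_j\rangle=\sum_j\langle\theta_j^{\phi},x_j\rangle=D(\phi)\le D(\phi').$$
Thus $D$ is unchanged and $x_i$ is still a minimizer. Since $x_i$ was arbitrary, $S$ remains a witness. ∎

### Proof of Lemma 2

We may assume $\xi=\ell/(pqR)<1$. Regard nodes and labels as distinct vertices, and set
$$y_u=1-\frac{\mathbf 1[u\in P]}p,\qquad y_s=1-\frac{\mathbf 1[s\in Q]}q .$$
These variables are independent with mean zero. Their second moments are at most $1/p$ and $1/q$, respectively. Define a function of $(P,Q)$ by
$$Z=\mathbb E_T\prod_{(u,s)\in T}(1-y_uy_s).$$
An edge outside $G_{PQ}$ has $y_uy_s=1$. So if $Z\ne0$, then $G_{PQ}$ contains a matching from the support of $T$.

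For a vertex set $W$, let $\alpha_W$ be the sum of $\Pr[F\subseteq T]$ over the matchings $F$ whose vertex set is exactly $W$. Let $\mathcal W_f$ consist of the sets with $f$ nodes and $f$ labels. Since $T$ is a matching,
$$Z=\sum_{f\ge0}(-1)^f\sum_{W\in\mathcal W_f}\alpha_W\prod_{v\in W}y_v .$$
A set in $\mathcal W_f$ is the vertex set of $f!$ matchings. Therefore
$$\max_{W\in\mathcal W_f}\alpha_W\le f!\,R^{-f},\qquad \sum_{W\in\mathcal W_f}\alpha_W=\mathbb E\binom{|T|}f\le\frac{\ell^f}{f!}.$$
Distinct products of the $y_v$ are orthogonal. Hence $\mathbb EZ=1$ and
$$\mathbb EZ^2\le\sum_{f\ge0}(pq)^{-f}\sum_{W\in\mathcal W_f}\alpha_W^2\le\sum_{f\ge0}\xi^f=\frac1{1-\xi}.$$
By Cauchy–Schwarz, $\Pr[Z\ne0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1-\xi$. ∎

### Proof of Lemma 1

Set
$$R=n/6,\qquad k=\lceil2\log N\rceil+1,\qquad t=\lceil5k\log n\rceil .$$
Then $2^k\ge2N^2$, $k\le3\log N$ and $t\le16\log N\log n$. In particular, $48kt^2\le L$. We will use
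$$\frac{(n-f)!}{n!}\le(\mathrm e/n)^f\qquad(0\le f\le n). \tag{5}$$
This holds because the geometric mean of the $f$ largest numbers in $[n]$ is at least $(n!)^{1/n}\ge n/\mathrm e$.

Call a nonempty family $\mathcal H\subseteq\Pi$ a *flower with core $F$* if $|F|\le k$, all its members contain $F$, and $M\setminus F$ is $R$-spread for uniform $M\in\mathcal H$.

**Step 1: every family $\mathcal H\subseteq\Pi$ with $|\mathcal H|\ge2^{-k}n!$ contains a flower.**

Let $\mathcal H_F$ be the set of members containing $F$, and choose $F$ to maximize $|\mathcal H_F|R^{|F|}$. For $F'$ disjoint from $F$, maximality gives $|\mathcal H_{F\cup F'}|\le R^{-|F'|}|\mathcal H_F|$. This is the spread condition. Comparing with the empty set and using (5),
$$2^{-k}n!\le|\mathcal H_F|R^{|F|}\le n!\,(\mathrm e/6)^{|F|}\le 2^{-|F|}n! .$$
Thus $\mathcal H_F$ is nonempty and $|F|\le k$.

**Step 2: pruning.**

For an atom $v$, let $\Pi_v=\{M\in\Pi:v\in Y(M)\}$. We construct $\mathcal M\subseteq\Pi$ with $|\mathcal M|\ge n!/2$ and the following property.

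> (∗) For every atom $v$, each $M\in\mathcal M\cap\Pi_v$ contains the core of a flower contained in $\mathcal M\cap\Pi_v$.

Start with $\mathcal M=\Pi$. While some pair $(v,M)$ violates (∗), delete $M$ and charge it to $v$.

Suppose that at least $2^{-k}n!$ matchings are charged to one atom $v$. By Step 1, they contain a flower. Just before its first member was deleted, the entire flower lay in $\mathcal M\cap\Pi_v$. That member did not violate (∗) for $v$, a contradiction. So at most $N^22^{-k}n!\le n!/2$ matchings are deleted.

**Step 3: small witnesses for rules.**

Call $(v,F)$ *rich* if $F$ is the core of a flower in $\mathcal M\cap\Pi_v$. Fix one such flower $\mathcal H(v,F)$ for each rich pair. There are at most $N^2(n^2+1)^k\le2^kn^{3k}$ rich pairs.

For each $v$ and $M\in\mathcal M\cap\Pi_v$, use (∗) to choose $F(v,M)\subseteq M$ with $(v,F(v,M))$ rich. Also choose a rule $\Gamma(v,M)$ of $v$ contained in $Y(M)\cup M$. Every atom $v'$ of this rule has $M\in\Pi_{v'}$, so we can define
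$$T(v,M)=\bigl(\Gamma(v,M)\cap E\bigr)\ \cup\bigcup_{\text{atoms }v'\in\Gamma(v,M)}F(v',M).$$
This is a subset of $M$ with at most $dk$ edges. For a rich pair $(v,F)$ and uniform $M\in\mathcal H(v,F)$, the matching $T(v,M)\setminus F$ is contained in $M\setminus F$. It is therefore $R$-spread.

**Step 4: a random cover.**

Draw $t$ independent pairs of sets as in Lemma 2, with $p=a/(2nt)$ and $q=b/(2nt)$. Let $P'$ and $Q'$ be their unions, and put $G=G_{P'Q'}$. By (2),
$$\frac{dk}{pqR}=\frac{24\,ndkt^2}{ab}\le\frac12 .$$
Fix a rich pair $(v,F)$ and apply Lemma 2 to each draw. Except with probability $2^{-t}\le n^{-5k}$,
$$T(v,M)\setminus F\subseteq G\quad\text{for some }M\in\mathcal H(v,F). \tag{6}$$
By the union bound, (6) holds for all rich pairs except with probability $2^kn^{-2k}\le N^{-2}$.

Assume that it does, and let
$$Y=\{v:\ (v,F)\text{ is rich for some }F\subseteq G\}.$$
Take $v\in Y$ with such an $F$, and take $M$ from (6). Then $T(v,M)\subseteq G$. The edges of $\Gamma(v,M)$ thus lie in $G$, and its atoms lie in $Y$. Hence $Y$ is $G$-supported.

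For uniform $M\in\mathcal M$ and nonempty $F$, (5) gives
$$\Pr[F\subseteq M]\le2(\mathrm e/n)^{|F|}\le R^{-|F|}.$$
So $\mathcal M$ itself is a flower with empty core. Every atom with $\Pi_v=\Pi$ therefore belongs to $Y$, and hence to $Y(G)$.

**Step 5: exact sizes.**

The variable $|P'|$ is binomial with mean at most $a/2$. Since $b\le n$, condition (2) gives $a\ge dL\ge6k$. The Chernoff bound yields $\Pr[|P'|>a]\le\mathrm e^{-a/6}\le N^{-2}$. The same argument applies to $Q'$.

If $|P'|\le a$, extend $P'$ uniformly to an $a$-set $P$. Otherwise draw a fresh uniform $a$-set. Obtain $Q$ in the same way. By symmetry, $(P,Q)$ is uniform. With probability at least $1-3N^{-2}\ge1-1/N$, Step 4 succeeds and $G\subseteq G_{PQ}$. Monotonicity of $Y(\cdot)$ completes the proof. ∎

### Proof of Theorem 1

We build a rule system. For each factor $i$, take one copy of its circuit and call the output $o_i$. For each literal $\lambda=(\sigma,\beta)$ of $i$, take a further copy with output $o_\lambda$. From this copy, remove every AND containing the opposite literal $(\sigma,1-\beta)$.

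The atoms are the literals and the gates of all copies. The rules of a gate are its ANDs. A literal $\lambda=(\sigma,\beta)$ has a single rule:

- $\{o_\lambda,(\sigma',\beta)\}$ if $\sigma$ has a twin $\sigma'$;
- $\{o_\lambda,e\}$ if $\lambda=(z_e,1)$;
- $\{o_\lambda\}$ if $\lambda=(z_e,0)$.

The system has order $d$. If the decomposition has $\kappa$ ports and $g$ gates, the number of atoms is $2\kappa+(2\kappa+1)g\le2N+N^2/2\le N^2$.

For $M\in\Pi$, take all literals of $x^M$ and all gates that are true on these literals. This set contains every $o_i$. It also contains $o_\lambda$ for each of its literals $\lambda$, since the opposite literal is absent. By Definition 1 it is $M$-supported. Lemma 1 now shows that $Y=Y(G_{PQ})$ contains all $o_i$ for the stated fraction of pairs. Fix such a pair and define
$$S_i=\{x\in X_i:\operatorname{lit}(x)\subseteq Y\}.$$

By induction along each circuit, every gate in $Y$ is true on the literals in $Y$. Since $o_i\in Y$, the set $S_i$ is nonempty. If $\lambda=(\sigma,\beta)\in Y$, then $o_\lambda\in Y$, so some $x\in S_i$ avoids the opposite literal. Consequently, for every port $\sigma$ of $i$,
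$$\beta\in\sigma(S_i)\iff(\sigma,\beta)\in Y .$$
The rules for twins show that $S$ agrees on ports. The rule for $(z_e,1)$ shows that $z_e$ vanishes on $S$ when $e\notin G_{PQ}$.

Under $c^{PQ}$, all configurations have nonnegative cost and those in $S$ have cost zero. Thus $\phi=0$ is port consistent with $D(0)=0$, and Proposition 1 applies. ∎

### Proof of Corollary 1

Encode the configurations of each factor by unit vectors, so that every function on a factor becomes linear. Replace each coupling $ij$ by the rows
$$\mathbf 1[A_{ij}x_i=\nu]=\mathbf 1[A_{ji}x_j=\nu],\qquad\nu\in A_{ij}(X_i)\cup A_{ji}(X_j).$$
The result is a decomposition with at most $N_0^2$ ports. By Example 1 it needs at most $N_0^3+N_0$ gates of order 2, so it has size $N_0^4$. Agreement on its ports means $A_{ij}(S_i)=A_{ji}(S_j)$. Apply Theorem 1 to the new decomposition and Proposition 2 to the original one. ∎

### Proof of Theorem 2

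(i) If $n\le5dL$, the scores $w\equiv1$ suffice. Any $x^M$ then witnesses consistency of $\phi=0$, and the quotient is $1$.

Otherwise apply Theorem 1 with $a=\lceil n/2\rceil$ and $b=\lceil2dL\rceil$ to obtain $P$, $Q$ and $S$. Let $w_{(u,s)}=1$ if $u\notin P$ and $s\in Q$, and let all other scores be zero.

At a node factor $u\notin P$, the family $S$ uses only labels in $Q$, and these minimize $-w$. All other factors have zero cost. Hence $\phi=0$ is port consistent and $-D(0)=\lfloor n/2\rfloor$. Since $\mathrm{OPT}(w)\le b$, the quotient is at least
$$\frac{\lfloor n/2\rfloor}{\lceil2dL\rceil}\ge\frac n{5dL}.$$

(ii) Partition the nodes into $\lceil n/d\rceil$ groups of at most $d$. For each group, add a factor consisting of the injective maps from the group to the labels. Couple each of its variables to the corresponding node factor by equality of unit vectors. By Examples 1 and 2, the size is $O(n^3)$ and the order is $d$.

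Let $S$ witness port consistency of $\phi$, and choose a configuration from $S$ in each group factor. Agreement on ports puts every chosen label in the set $S_u$ of its node. We obtain an integer solution that minimizes every reparametrized factor. The multipliers cancel on it, so its score is $-D(\phi)$. It is a union of $\lceil n/d\rceil$ matchings, each of score at most $\mathrm{OPT}(w)$ because $w\ge0$. ∎

### Proof of Theorem 3

**Tiles.** Choose a prime $r$ with $n\le r\le2n$. For $\gamma\in\{0,\dots,r-1\}^4$, let
$$I_\gamma=\{u:(\gamma_1u+\gamma_2)\bmod r<10b\},\qquad J_\gamma=\{s:(\gamma_3s+\gamma_4)\bmod r<10a\},$$
and call $E_\gamma=I_\gamma\times J_\gamma$ a *tile*.

Fix $M\in\Pi$ and draw $\gamma$ uniformly. The events $e\in E_\gamma$, for $e\in M$, are pairwise independent. So $Z=|M\cap E_\gamma|$ has mean $\lambda=100abn/r^2\le d$, and $\mathbb E[Z(Z-1)]\le\lambda^2$.

We have $\min(Z,d)\ge Z-Z(Z-1)/(2d)$. This is clear for $Z\le d$. For $Z>d$ it follows from $2d(Z-d)\le Z^2/2\le Z(Z-1)$. Hence $\mathbb E\min(Z,d)\ge\lambda/2\ge25ab/r$, that is,
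$$\sum_\gamma\min(|M\cap E_\gamma|,d)\ge\tau:=25abr^3. \tag{7}$$

On the other hand, let $\nu_\gamma$ be the largest size of a matching in $G_{PQ}\cap E_\gamma$. Then
$$\sum_\gamma\nu_\gamma\le\sum_\gamma\bigl(|P\cap I_\gamma|+|Q\cap J_\gamma|\bigr)=20abr^3<\tau. \tag{8}$$

**The decomposition.** Besides the node variables $x_u$, introduce $d$ ordered *slots* per tile, each taking a value in $E_\gamma$ or the value "blank". Number all $m=dr^4$ slots. Introduce counters $C_0,\dots,C_m$ with values in $\{0,\dots,m\}$, restricted by $C_0=0$ and $C_m\ge\tau$. Impose three kinds of constraints.

1. For each slot and node $u$: if the slot holds an edge $(u,s)$, then $x_u=s$.
2. For each tile: its nonblank slots form an initial segment and hold pairwise disjoint edges.
3. For each $j$: $C_j=C_{j-1}+\mathbf 1[\text{slot }j\text{ is nonblank}]$.

Make every variable and every constraint a factor, coupled by equality of unit vectors. By Examples 1 and 2, the size is polynomial and the order is $d$. Every $M\in\Pi$ extends to an integer solution: fill each tile's slots with as many edges of $M$ as fit, and use (7).

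**Inconsistency.** Suppose $S$ witnesses port consistency of $\phi=0$ for $c^{PQ}$. Each value that $S$ retains for a variable then extends, in every constraint on that variable, to a configuration of retained values.

Since $Q\ne\emptyset$, node factors retain only edges of $G_{PQ}$. By constraint 1, so do the slots. By constraint 2, only the first $\nu_\gamma$ slots of tile $\gamma$ can retain a nonblank value. Induction along constraint 3 bounds every retained value of $C_m$ by $\sum_\gamma\nu_\gamma$. By (8), this contradicts $C_m\ge\tau$.

So $\phi=0$ is not port consistent. Since $D(0)=0$, Proposition 1 gives the claim. ∎

### Proof of Corollaries 2 and 3

In each case we restrict some original factors to subsets of their configurations and designate forms $z_e$. This turns the tightening into a decomposition of the assignment problem that does not depend on $P$ and $Q$.

Each original factor has at most $N$ configurations, and there are now at most $2N$ ports. Treating the original factors as tables gives size at most $2N^2+4N\le N^3$. By (3), Theorem 1 applies with some $a=b=o(n)$. Let $P$, $Q$ and $S$ be as it provides, and put $g=n-a-b$, which is positive for large $n$.

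**CRFs.** Use a variable $x_u\in[n]$ for each node and a variable $x'_s\in[n]$ for each label. The pair $(x_u,x'_s)$ costs $1$ if exactly one of $x_u=s$ and $x'_s=u$ holds, and $0$ otherwise. Restrict the pairwise factors to their zero-cost configurations, and take $z_{(u,s)}=\mathbf 1[x_u=s]$. Every permutation, together with its inverse, gives an integer solution.

Give $x_u$ the unary costs $c^{PQ}_{(u,\cdot)}$, and give $x'_s$ zero unary costs. All costs are nonnegative and vanish on $S$. Hence $\phi=0$ is port consistent in the unrestricted tightening, with $D(0)=0$.

Let $\mu_u$ and $\mu'_s$ be the unary marginals of a point in the local polytope. The pair $(x_u,x'_s)$ contributes at least $|\mu_u(s)-\mu'_s(u)|$. The objective is therefore at least
$$\sum_{u\notin P}\Bigl(\sum_{s\notin Q}\mu_u(s)+\sum_{s\in Q}\bigl(\mu_u(s)-\mu'_s(u)\bigr)\Bigr)\ge(n-a)-b=g .$$
An optimal assignment attains $g$. This proves Corollary 2.

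**Multicut.** Take vertices $o$ and $o'$, and one vertex for each $e\in E$. Each of the $2n$ rows and columns of $E$ is a *line* $v_1,\dots,v_n$. For each line, add new vertices $h_2,\dots,h_{n-1}$ and set $h_1=v_1$, $h_n=o'$. This uses at most $3n^2$ vertices. Edges at unused vertices have cost zero.

The form $\delta(\alpha,\beta,\gamma)=x_{\alpha\beta}+x_{\beta\gamma}-x_{\alpha\gamma}$ is nonnegative on its triangle factor. For each line and each $2\le j\le n$, take the four forms
$$\delta(o,h_{j-1},h_j),\quad\delta(o,v_j,h_j),\quad\delta(h_{j-1},o,v_j),\quad\delta(h_{j-1},h_j,v_j).$$
The sum of the first three minus the fourth is $2(x_{oh_{j-1}}+x_{ov_j}-x_{oh_j})$. By telescoping, the forms of one line sum to at least
$$\Bigl|\sum_{j=1}^n x_{ov_j}-x_{oo'}\Bigr| \tag{9}$$
on the relaxation. Let $\Sigma(x)$ be the sum of the forms of all lines.

Restrict each triangle to the configurations on which its forms vanish. Restrict $x_{oo'}$ to $1$, and take $z_e=x_{oe}$. For $M\in\Pi$, define
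$$\eta(o)=0,\qquad\eta(e)=\mathbf 1[e\in M],\qquad\eta(h_j)=\eta(v_1)+\dots+\eta(v_j),$$
with $\eta=0$ on unused vertices. Every line gives $\eta(o')=1$, and all values are $0$ or $1$. The cut $x_{\alpha\beta}=|\eta(\alpha)-\eta(\beta)|$ makes all forms vanish, because $\eta(h_j)=\eta(h_{j-1})+\eta(v_j)\le1$. Definition 1 is thus satisfied.

Choose the edge costs so that the objective is
$$\Theta(x)=\Sigma(x)+\sum_{e\notin G_{PQ}}x_{oe}-g\,x_{oo'} .$$
Applying (9) to the rows outside $P$ and the columns in $Q$ gives, on the relaxation,
$$\Sigma(x)\ge\sum_{u\notin P}\Bigl(x_{oo'}-\sum_sx_{o,(u,s)}\Bigr)+\sum_{s\in Q}\Bigl(\sum_ux_{o,(u,s)}-x_{oo'}\Bigr)\ge g\,x_{oo'}-\sum_{e\notin G_{PQ}}x_{oe}.$$
So $\Theta\ge0$ on the relaxation, and the empty cut attains $0$.

Finally, let $\phi$ move each form $\delta$ from the edge factors to its triangle factor. The edge $oo'$ then has minimum $-g$, and every other factor has minimum $0$. All these minima are attained throughout $S$. Hence $\phi$ is port consistent and $D(\phi)=-g=-n+o(n)$. This proves Corollary 3. ∎
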